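# Learning the Noise Transition Matrix without Anchor Points or Scattering via Multiway Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Niu and Sugiyama (2021) showed that a classifier and its label-noise transition matrix can be learned together by rewarding the total variation distance between pairs of predictions, provided that every class has anchor points. Volume minimization weakens this requirement to sufficient scattering. We show that neither is needed when predictions are compared $m$ at a time. We characterize exactly when the resulting regularizer identifies the true model, and prove finite-sample bounds in two regimes where volume minimization can fail. For sparse, nondegenerate class-posteriors, the estimator remains consistent under arbitrary instance-dependent noise on a constant fraction of the data, up to a sharp threshold. For strictly positive class-posteriors with Dirichlet-type boundary exponent $\alpha<1$, its error from $N$ samples is $N^{-1/(2+\alpha)}$ in parametric models, up to logarithms. This exponent is optimal, and for three or more classes identification is impossible in general when $\alpha\ge1$.

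## 1 Introduction

How can label noise be told apart from real ambiguity when no instance clearly belongs to one class? Both flatten the distribution of the observed label. Any method that separates them must assume something about the clean class-posterior, and we ask how little suffices.

**Background.** The classical assumption is that each class has *anchor points*, instances that belong to it with certainty (Patrini et al., 2017). Under this assumption, Zhang et al. (2021, Theorem 2) proved that maximizing the pairwise total variation among exact fits of the noisy class-posterior is consistent. They gave no rate and left the anchor-free case open. Li et al. (2021) replaced anchor points by *sufficient scattering*, which requires the convex hull of the posteriors to contain the ball inscribed in the simplex. The finite-sample bounds of de Juan et al. (2026) have a bias term that vanishes only if anchor points can be approached.

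**Methodology.** The total variation distance between two predictions is one minus their overlap, the sum over classes of the smaller probability. We penalize the overlap of $m$ predictions instead. As $m$ grows, this penalty measures how often each class is nearly ruled out. A mixture of two classes is ruled out less often than either class, and the minimum over $m$ instances amplifies the difference. The argument allows negative mixing coefficients, which is where the contraction argument of Zhang et al. stops.

**Our contribution.** Theorem 1 gives a necessary and sufficient condition for the $m$-way regularizer to identify the true model. It includes the original case $m=2$. Theorem 2, our main result, concerns the penalized cross-entropy objective and has four parts:

- consistency under that condition;
- a rate under anchor points, for every $m\ge2$;
- the same rate for sparse posteriors without anchor points or scattering, even with instance-dependent outliers;
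- consistency and a rate for posteriors that never vanish and may be confined to arbitrarily small patches, one per class.

Section 5 compares these results with earlier work. Section 6 shows that the thresholds and exponents are sharp.

## 2 Problem: Class-Conditional Noise with Outliers

### 2.1 Noisy Labels

Let $X$ be an instance with true label $Y$ and noisy label $\tilde Y$ in $\{1,\dots,K\}$, where $K\ge2$. Their conditional distributions given $X$ are vectors $p=p(X)$ and $\tilde p=\tilde p(X)$ in the probability simplex $\Delta$. We observe $N$ independent copies of $(X,\tilde Y)$.

Class-conditional noise means that $\tilde p=T^\top p$ for an unknown invertible row stochastic matrix $T$. We assume that $p$ has *full rank*: no $u\neq0$ satisfies $u\cdot p=0$ almost surely.

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $\|A\|_\infty$ for the largest absolute row sum of $A$. For a vector-valued function, $\|f\|=(\mathbb E\|f(X)\|_1^2)^{1/2}$.

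### 2.2 Outliers

In one part of our result, $\tilde p$ may be arbitrary on an unknown set of *outliers* of probability $\nu$. Put $\bar p=T^{-\top}\tilde p$. Then $\bar p=p$ off the outliers, and $\|\bar p\|_1\le\|T^{-1}\|_\infty$ everywhere. The error of an estimate $(V,q)$ is

$$\operatorname{err}(V,q)=\min_P\Big\{\tfrac12\|T-PV\|_\infty+\|Pq-\bar p\|\Big\},$$

where $P$ ranges over permutation matrices. If $T$ is diagonally dominant ($T_{ii}>T_{ij}$ for $j\ne i$), the permutation can be read off any sufficiently accurate estimate.

### 2.3 Conditions on the Clean Class-Posterior

Like Zhang et al., we require the existing conditions to be witnessed by the sample.

**Definition 1 (Anchor points and scattering).** The posterior $p$ has *anchor points* if $\mathbb P(p=e_i)>0$ for all $i$. It is *scattered* if, with positive probability, the posteriors of a finite i.i.d. sample satisfy the condition of Li et al. (2021). In particular, their conic hull then contains $\{z:\mathbf 1\cdot z\ge\sqrt{K-1}\,\|z\|_2\}$.

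**Definition 2 (Pairwise anchors and diffuseness).** The posterior $p$ has *pairwise anchors* if

$$\rho:=\min_{i\ne j}\mathbb P(p_i>0,\ p_j=0)>0.$$

It is *diffuse* if $\mathbb P(u\cdot p=0,\ p_i>0)=0$ whenever $u_i\ne0$.

Diffuseness holds if, given its set of nonzero coordinates, $p$ has a density on the corresponding face of $\Delta$. Pairwise anchors do not require confident instances. For $K=2^b$, it suffices that the $2b$ supports obtained by fixing one binary digit of the class all occur. The posterior may be nearly uniform on each.

**Definition 3 (Dirichlet type).** The posterior $p$ is of *Dirichlet type* with exponents $\alpha_1,\dots,\alpha_K>0$ if two conditions hold. Its law has a bounded density with respect to $\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_K)$. For each $j$, this density is bounded away from zero on some relatively open subset of $\Delta$ that meets the facet $\{z_j=0\}$.

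Such a posterior is strictly positive almost surely. The density and the open sets are unknown.

## 3 Motivation

There are no outliers in this section.

### 3.1 Signed Decomposition

Suppose that $V^\top q=\tilde p$, where $V$ is row stochastic and $q$ takes values in $\Delta$. Then $V$ is invertible and $q=U^\top p$ with $U=TV^{-1}$. The columns $u^1,\dots,u^K$ of $U$ lie in the cone

$$\mathcal C=\{u\in\mathbb R^K:u\cdot p\ge0\text{ almost surely}\}.$$

Call $U$ *feasible* if it is invertible, $U\mathbf 1=\mathbf 1$, and its columns lie in $\mathcal C$. Every feasible $U$ is a competitor for some noise: if $T=(1-t)J/K+tI$ with small $t>0$, then $U^{-1}T$ is row stochastic.

Anchor points force $U\ge0$. Without them, $U$ can have negative entries and can expand total variation.

### 3.2 Multiway Total Variation

Let $m\ge2$, and let $X_1,\dots,X_m$ be independent copies of $X$. For a scalar function $f$ and a vector-valued function $q$, define

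$$M(f)=\mathbb E\min_{l\le m}|f(X_l)|,\qquad D_m(q)=\sum_{j=1}^KM(q_j).$$

For $q$ with values in $\Delta$, the quantity $1-D_2(q)$ is exactly the regularizer of Zhang et al. In general, $D_m(q)$ is the expected Doeblin coefficient of $m$ predictions. Its complement is the multiway total variation studied by Makur and Singh (2023).

### 3.3 An Exact Criterion

Put $\lambda_i=M(p_i)$ and $\Psi(u)=M(u\cdot p)-u\cdot\lambda$. Whenever $U\mathbf 1=\mathbf 1$,

$$G(U):=D_m(U^\top p)-D_m(p)=\sum_j\Psi(u^j).\tag{1}$$

We say that $D_m$ *identifies* $p$ if $G(U)>0$ for every feasible $U$ that is not a permutation. Let $s(u)$ be the second largest of $|u_1|,\dots,|u_K|$.

**Theorem 1 (Identification).** *$D_m$ identifies $p$ if and only if both of the following hold:*

1. *$\Psi\ge0$ on $\mathcal C$.*
2. *Every feasible matrix whose columns are all zeros of $\Psi$ is a permutation.*

*In particular, it suffices that $\Psi(u)>0$ for all $u\in\mathcal C$ with $s(u)>0$.*

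*Proof.* Sufficiency, and the necessity of condition 2, follow from (1). Suppose that $\Psi(u)<0$ for some $u\in\mathcal C$. By full rank, the largest entry $u_j$ is positive. Increase it slightly and rescale, so that $u_j=1>u_i$ for $i\ne j$ and still $\Psi(u)<0$. The matrix with $j$-th column $u$ and other columns $(1-u_i)e_i$ is feasible, and it has $G=\Psi(u)<0$. So condition 1 is necessary.

For the last claim, the vectors in $\mathcal C$ with $s(u)=0$ are the nonnegative multiples of the $e_i$, and $\Psi$ vanishes on them. A feasible matrix made of such columns is a permutation. ∎

## 4 Proposed Method

### 4.1 Multiway Total Variation Regularization

Fix $B\ge1$ with $\|\bar p\|_1\le B$ almost surely. A *model* $\mathcal M$ is a set of pairs $(V,q)$ such that $V$ is row stochastic, $\|q(x)\|_1\le B$ and $V^\top q(x)\in\Delta$ for all $x$. Without outliers we take $B=1$, which means that $q(x)\in\Delta$ as usual.

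For $N\ge m$, we minimize over $\mathcal M$ the objective

$$-\frac1N\sum_{n=1}^N\log\big(V^\top q(X_n)\big)_{\tilde Y_n}+\gamma\,\hat D_m(q).\tag{2}$$

Here $\hat D_m$ averages $\sum_j\min_l|q_j(X_l)|$ over all $m$-subsets of the sample. It costs one sort per class, because the $n$-th smallest value has weight $\binom{N-n}{m-1}/\binom Nm$. For $m=2$, (2) is the training objective of Zhang et al., up to an additive constant.

### 4.2 Transition Matrix Estimation

One number summarizes the size and accuracy of the model.

**Definition 4 (Resolution).** A number $\varepsilon\in(0,1]$ is a *resolution* of $\mathcal M$ at sample size $N$ if both conditions below hold.

1. There is a family of at most $e^{N\varepsilon^2}$ pairs $(g^+,q^-)$ of nonnegative vector-valued functions such that every $(V,q)\in\mathcal M$ has a pair satisfying, with entrywise inequalities,
$$V^\top q\le g^+,\quad q^-\le|q|,\quad\mathbb E\|g^+-V^\top q\|_1\le\varepsilon^2,\quad\big\||q|-q^-\big\|\le\varepsilon.$$
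2. Some $(V^\circ,q^\circ)\in\mathcal M$, with $g^\circ=V^{\circ\top}q^\circ$, satisfies $\|q^\circ-\bar p\|\le\varepsilon$ and $\mathbb E\sum_y(\tilde p_y-g^\circ_y)^2/g^\circ_y\le\varepsilon^2$.

Condition 2 is automatic if the model contains the truth. Suppose also that the model is continuous in a compact parameter, as in Zhang et al. Dominated convergence and compactness then give a finite family for each fixed $\varepsilon$. Hence there are resolutions $\varepsilon_N\to0$ with $N\varepsilon_N^2\to\infty$. If $q$ is Lipschitz in $d$ bounded parameters, uniformly in $x$, a grid gives $\varepsilon^2=O((d+K^2)\log N/N)$.

**Theorem 2 (Consistency).** *Let $\varepsilon$ be a resolution, let $\gamma=\varepsilon/(B\sqrt{mK})$, and let $(\hat T,\hat q)$ minimize (2) to within $\varepsilon^2$. The following hold with probability at least $1-4e^{-N\varepsilon^2}$. In (a), (b) and (d), assume $\nu=0$ and $B=1$.*

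**(a)** *If $m$ is fixed and $D_m$ identifies $p$, then $\operatorname{err}(\hat T,\hat q)$ is bounded by a function of $\varepsilon$ that tends to $0$ with $\varepsilon$.*

**(b)** *If $p$ has anchor points, then $\operatorname{err}(\hat T,\hat q)\le C\varepsilon$ for every fixed $m\ge2$.*

**(c)** *If $p$ is diffuse, has pairwise anchors, and $\nu<\rho/2$, then there is $m_0$ such that $\operatorname{err}(\hat T,\hat q)\le C\varepsilon$ for every fixed $m\ge m_0$.*

**(d)** *If $p$ is of Dirichlet type with all $\alpha_i<1$, then (a) applies for every sufficiently large $m$. If all exponents equal $\alpha$ and $m=\lceil\varepsilon^{-2\alpha/(2+\alpha)}\rceil$, then*
$$\operatorname{err}(\hat T,\hat q)\le C\varepsilon^{2/(2+\alpha)}.$$

*The constants depend only on the data distribution, $T$, $B$ and, where it is fixed, $m$.*

The proof is in Appendix A. The bound in (c) has no bias term in $\nu$. Its dependence on $m$ is explicit in (9) and (10). These show that any $m\to\infty$ with $m=o(\log(1/\varepsilon))$ gives error $\varepsilon^{1-o(1)}$ without knowledge of $m_0$.

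## 5 Related Work

**Anchor points.** Katz-Samuels et al. (2019) work under joint irreducibility, a limiting form of the anchor assumption. De Juan et al. (2026) avoid posterior estimation, which is an advantage over our method. However, their bias term stays positive when some class-posterior is bounded away from one, as (c) and (d) allow.

**Volume minimization.** Identifiability under scattering comes from matrix factorization (Fu et al., 2015; Lin et al., 2015). It was applied to label noise by Li et al. (2021) and to crowdsourcing by Ibrahim et al. (2023). Barbarino et al. (2025) proved robustness under an expanded scattering condition. The next proposition, proved in Appendix B, relates scattering to our assumptions.

**Proposition 1.** *Every scattered posterior has pairwise anchors. If $p$ is diffuse, $U$ is feasible and $U^\top p$ is scattered, then $U$ is a permutation.*

Thus (c) covers every diffuse scattered posterior, and Example 2 shows that it covers more. We do not claim that (2) handles all scattered posteriors that are not diffuse. At the population level, however, the guarantees combine: use the scattered factorization if one exists, and otherwise minimize $D_m$ for large $m$. Without outliers, this rule identifies $T$ for all scattered posteriors and for all those in (c) and (d), since the latter are diffuse.

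**Sparsity.** The pairwise anchor condition is the "sufficient support index variability" of Lachapelle et al. (2023). Xu et al. (2024) showed that it identifies a noiseless linear mixture through an $\ell_0$ constraint, given densities on the supports. The identification principle behind (c) at $\nu=0$ is therefore theirs. Ge and Zou (2015) and Abdolali and Gillis (2021) also exploit well-populated faces. New here are the multiway regularizer, the rate from single noisy labels, and the outlier threshold. Part (d) involves no zeros, so an $\ell_0$ criterion does not apply. It also differs from likelihood methods that fix the latent law (Wu et al., 2021).

**Outliers.** Nguyen et al. (2024) find one annotator insufficient in their outlier model and use several. This does not conflict with (c), which restricts the clean posterior and the outlier mass and makes no claim about $p$ on the outliers.

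## 6 Examples and Lower Bounds

### 6.1 Examples

**Example 1 (Pairs can suffice without anchor points).** Let $K\ge5$ and $m=2$, and let $p$ be uniform on the midpoints $(e_i+e_k)/2$, $i\neq k$. Then $\mathcal C=\{u:u_i+u_k\ge0\text{ for }i\ne k\}$. Each $u\in\mathcal C$ with $s(u)>0$ is a nonnegative vector plus a positive multiple of some $\mathbf 1-2e_i$ or $e_i+e_k$.

We have $\lambda_i=2/K^2$ and $\Psi(\mathbf 1-2e_i)=(K-2)(K-4)/K^2>0$. Also $\Psi(e_i+e_k)>0$, because one instance can involve $i$ but not $k$, and the other $k$ but not $i$. Since $\Psi$ is superadditive on $\mathcal C$, Theorems 1 and 2(a) show that the original pairwise regularizer is consistent here.

**Example 2 (Pairs and volume both fail).** Let $K=3$ and $0<t\le2/81$. Choose an edge of $\Delta$ uniformly. Then draw $p$ uniformly from the part of that edge where both nonzero coordinates lie in $[\frac12-t,\frac12+t]$. This posterior is diffuse with $\rho=1/3$, so (c) applies.

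Put $a=\frac12+t$ and $U=(aJ-I)/(3a-1)$, which is feasible. Let $T$ be circulant with first row $(0.7,0.2,0.1)$. Then $V=U^{-1}T$ is circulant with first row $(0.15-1.1t,\ 0.4+0.4t,\ 0.45+0.7t)$. It is row stochastic, and diagonally dominant after its rows are reordered. Since

$$|\det V|=(3a-1)^2|\det T|<|\det T|,$$

volume minimization rejects $T$. It does so also for any Dirichlet law conditioned on $\max_jp_j\le a$, which is of Dirichlet type.

For the edge distribution, $q=U^\top p$ satisfies $q_j\le4t$ whenever $p_j>0$. Hence

$$M(q_j)\le3^{-m}+4t,\qquad M(p_j)\ge(\tfrac12-t)(2/3)^m.$$

So $D_m(q)<D_m(p)$ whenever $t\le(2/3)^m/18$. The pairwise regularizer fails, and no single $m$ serves all the posteriors in (c).

### 6.2 Sharpness

**Proposition 2.** *Let $T$ be strictly positive and diagonally dominant. Each alternative matrix below is also diagonally dominant.*

1. *If $p$ lacks pairwise anchors, then $T^\top p=V^\top q$ for some $V\ne T$ and some posterior $q$ with the same zeros as $p$. If $p$ is diffuse, so is $q$.*
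2. *For each $\rho\in(0,1/K]$, there is a diffuse $p$ with pairwise anchor mass $\rho$ for which $T$ is not identifiable at $\nu=\rho/2$.*
3. *If $K\ge3$ and $\alpha\ge1$, then $T^\top p=V^\top q$ for some $V\ne T$ and some $p,q$ of Dirichlet type with all exponents $\alpha$.*
4. *For large $N$, there are two distributions satisfying both (b) and (c) such that every estimator has error at least $cN^{-1/2}$ with probability at least $c$ under one of them. The same holds for (d), with $N^{-1/(2+\alpha)}$ and with density bounds independent of $N$. Here $c>0$ does not depend on $N$.*

The proof is in Appendix B. A two-element model has resolution of order $N^{-1/2}$, and the constants of Theorem 2 stay bounded along the pairs in item 4. The exponents of $\varepsilon$ therefore cannot be improved in general.

## 7 Conclusion

Comparing many predictions at once makes total variation regularization consistent without anchor points or scattering. It has optimal exponents and, for sparse posteriors, a sharp tolerance for outliers. As in Zhang et al., the guarantees concern global optimization and need a model that approximates the noisy posterior, including on any outliers. We have not analyzed gradient descent or run experiments.

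## References

- Abdolali and Gillis (2021). Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms. *SIAM J. Math. Data Sci.*
- Barbarino, Gillis and Saha (2025). Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.
- de Juan, Mazuelas, Zhu and Scott (2026). Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829.
- Esseen (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete.*
- Fu, Ma, Huang and Sidiropoulos (2015). Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain. *IEEE Trans. Signal Process.*
- Ge and Zou (2015). Intersecting faces: non-negative matrix factorization with new guarantees. *ICML.*
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA.*
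- Ibrahim, Nguyen and Fu (2023). Deep learning from crowdsourced labels. arXiv:2306.03288.
- Katz-Samuels, Blanchard and Scott (2019). Decontamination of mutual contamination models. *JMLR.*
- Lachapelle et al. (2023). Synergies between disentanglement and sparsity. *ICML.*
- Li, Liu, Han, Niu and Sugiyama (2021). Provably end-to-end label-noise learning without anchor points. *ICML.*
- Lin, Ma, Li, Chi and Ambikapathi (2015). Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing. arXiv:1406.5273.
- Makur and Singh (2023). Doeblin coefficients and related measures. arXiv:2309.08475.
- Nguyen, Ibrahim and Fu (2024). Noisy label learning with instance-dependent outliers: identifiability via crowd wisdom. *NeurIPS.*
- Patrini et al. (2017). Making deep neural networks robust to label noise: a loss correction approach. *CVPR.*
- Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.
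- Wong and Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*
- Wu, Ma, Li, So and Sidiropoulos (2021). Probabilistic simplex component analysis. arXiv:2103.10027.
- Xu et al. (2024). A sparsity principle for partially observable causal representation learning. *ICML.*
- Zhang, Niu and Sugiyama (2021). Learning noise transition matrix from only noisy labels via total variation regularization. *ICML.* arXiv:2102.02414.

## A Proof of Theorem 2

In this appendix, $\lambda$ and $G$ are defined with $\bar p$ in place of $p$. Put

$$\Lambda=\sqrt{mK},\qquad\eta=\|\hat T^\top\hat q-\tilde p\|,\qquad\sigma=\min_{\|z\|_\infty=1}\mathbb E|z\cdot\tilde p|\le1.$$

Without outliers, full rank gives $\sigma>0$. With outliers, we check this in A.4.

### A.1 Reduction to a Bound on $G$

For $d=q-q'$, the minima defining $M(q_j)$ and $M(q_j')$ differ by at most $(\sum_ld_j(X_l)^2)^{1/2}$. Jensen's inequality and Cauchy–Schwarz give

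$$|D_m(q)-D_m(q')|\le\Lambda\|q-q'\|.\tag{3}$$

**Lemma 1.** *With probability at least $1-4e^{-N\varepsilon^2}$,*

$$\eta^2/8+\gamma\big(D_m(\hat q)-D_m(\bar p)\big)\le13\varepsilon^2.\tag{4}$$

*Proof.* The likelihood step is the standard bracketing argument (Wong and Shen, 1995). Discard unused pairs in Definition 4. For a nonnegative $g$, put

$$\ell(g)=\frac1N\sum_n\log\frac{\tilde p_{\tilde Y_n}(X_n)}{g_{\tilde Y_n}(X_n)},\qquad H(g)^2=\mathbb E\big\|\sqrt g-\sqrt{\tilde p}\big\|_2^2.$$

Each $g^+$ satisfies

$$\mathbb E\sqrt{g^+_{\tilde Y}/\tilde p_{\tilde Y}}=\tfrac12\big(\mathbb E\|g^+\|_1+1-H(g^+)^2\big)\le e^{(\varepsilon^2-H(g^+)^2)/2}.$$

By Markov's inequality and a union bound, $\ell(g^+)\ge H(g^+)^2-5\varepsilon^2$ for all $g^+$, except with probability $e^{-N\varepsilon^2}$.

Let $\hat g=\hat T^\top\hat q$, and let $(g^+,q^-)$ be the pair for $(\hat T,\hat q)$. Cauchy–Schwarz gives $\eta\le2H(\hat g)$. Since $(\sqrt{g^+}-\sqrt{\hat g})^2\le g^+-\hat g$, we have $H(\hat g)\le H(g^+)+\varepsilon$. Therefore

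$$\ell(\hat g)\ge\ell(g^+)\ge\eta^2/8-6\varepsilon^2.$$

Also $\mathbb E[\tilde p_{\tilde Y}/g^\circ_{\tilde Y}]\le1+\varepsilon^2$. So $\ell(g^\circ)\le2\varepsilon^2$, except with probability $e^{-N\varepsilon^2}$.

For a U-statistic of order $m$ with kernel in $[0,B]$, each one-sided deviation of size $t$ has probability at most $\exp(-2\lfloor N/m\rfloor t^2/B^2)$ (Hoeffding, 1963). At $t=B\Lambda\varepsilon$, this is at most $e^{-2N\varepsilon^2}$. Apply it to every $q^-$ and to $q^\circ$, and use (3). Except with probability $2e^{-N\varepsilon^2}$,

$$\hat D_m(\hat q)\ge\hat D_m(q^-)\ge D_m(\hat q)-2B\Lambda\varepsilon,\qquad\hat D_m(q^\circ)\le D_m(\bar p)+2B\Lambda\varepsilon.$$

Substitute these bounds into $\ell(\hat g)+\gamma\hat D_m(\hat q)\le\ell(g^\circ)+\gamma\hat D_m(q^\circ)+\varepsilon^2$, and use $\gamma B\Lambda=\varepsilon$. ∎

The rest of the proof is deterministic given (4). Since $D_m(\bar p)\le B$ and $\gamma B\le\varepsilon$, (4) gives $\eta^2\le112\varepsilon$. The error never exceeds $1+2B$, so we may assume that $\varepsilon$ is small enough to ensure $\eta\le\sigma/2$.

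**Lemma 2.** *The matrix $\hat T$ is invertible. Put $U=T\hat T^{-1}$ and $S=\sum_js(u^j)$. Then $U\mathbf 1=\mathbf 1$ and*

$$\|U\|_\infty\le2B/\sigma,\qquad\|U^{-1}\|_\infty\le\|T^{-1}\|_\infty,\qquad\|\hat q-U^\top\bar p\|\le2B\eta/\sigma,\tag{5}$$

$$\eta^2/16+\gamma\,G(U)\le29\varepsilon^2/\sigma^2,\tag{6}$$

$$\operatorname{err}(\hat T,\hat q)\le S+\|T^{-1}\|_\infty(2BS+\eta).\tag{7}$$

*Proof.* For $\|z\|_\infty=1$, we have $\sigma\le\mathbb E|z\cdot\tilde p|\le B\|\hat Tz\|_\infty+\eta$. Hence $\|\hat T^{-1}\|_\infty\le2B/\sigma$. Now (5) follows from $U^{-1}=\hat TT^{-1}$ and $\hat q-U^\top\bar p=\hat T^{-\top}(\hat g-\tilde p)$.

By (3) and (5), replacing $\hat q$ by $U^\top\bar p$ in (4) costs at most $2\varepsilon\eta/\sigma\le\eta^2/16+16\varepsilon^2/\sigma^2$. This proves (6).

For (7), mark one entry of largest modulus in each column of $U$. In each row, the unmarked entries have total modulus at most $S$. If $S<1$, every row contains a mark, because it sums to one. The marks then form a permutation $P$ with $\|U-P\|_\infty\le2S$, so

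$$\|T-P\hat T\|_\infty=\|(U-P)\hat T\|_\infty\le2S.$$

If $S\ge1$, this bound holds for every $P$. Finally, $T^\top(P\hat q-\bar p)=(T-P\hat T)^\top P\hat q+(\hat g-\tilde p)$. ∎

It remains to bound $S$ and $\eta$.

### A.2 Part (a)

We know that $\eta\to0$. Suppose that $S$ stays bounded away from zero along a sequence of solutions of (4) with $\varepsilon\to0$. By (5), a subsequence of the matrices $U$ converges to an invertible $U_*$, and $\hat q\to U_*^\top p$. Since $\hat q\ge0$, the matrix $U_*$ is feasible. By (6), $G(U_*)\le0$. Thus $U_*$ is a permutation and $S\to0$ along the subsequence, a contradiction. ∎

### A.3 Part (b)

Let $\rho_0=\min_i\mathbb P(p=e_i)$. For $u\ge0$,

$$\min_lu\cdot p(X_l)\ge\sum_iu_i\min_lp_i(X_l).$$

Suppose that $X_1$ is an anchor point for the second largest coordinate of $u$, and the other instances are anchor points for the largest. Then the left side is $s(u)$ and the right side is zero. Hence $\Psi(u)\ge\rho_0^ms(u)$.

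On anchor points of class $i$, the vector $U^\top p$ is row $i$ of $U$. Since $\hat q\ge0$, (5) shows that the negative entries of $U$ have total modulus at most $2\eta/(\sigma\rho_0)$. In the $\ell_1$ norm, $\Psi$ is $2$-Lipschitz and $s$ is $1$-Lipschitz. Comparing each column with its positive part gives

$$G(U)\ge\rho_0^mS-6\eta/(\sigma\rho_0).$$

With (6) and $\gamma\le\varepsilon$, this yields $\eta=O(\varepsilon)$ and then $S=O(\varepsilon)$. ∎

### A.4 Part (c)

Put $\kappa=(\rho-2\nu)/2$ and $\theta_i=\mathbb P(\bar p_i\ne0)$. Note that $\theta_i\ge\rho-\nu\ge\kappa$.

**Lemma 3.** *There is $\delta>0$ such that, for all $u\in\mathbb R^K$ and $i\ne j$,*

$$\mathbb P\big(|u\cdot\bar p|\ge\delta\min(|u_i|,|u_j|)\big)\ge\max(\theta_i,\theta_j)+\kappa.\tag{8}$$

*Proof.* For a nonempty set $A$ of classes, let

$$\phi_A(\delta)=\sup_{w\in\mathbb R^A,\ \|w\|_\infty=1}\mathbb P(\operatorname{supp}p=A,\ |w\cdot p_A|<\delta).$$

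Then $\phi_A(\delta)\to0$ as $\delta\to0$. Otherwise, a convergent subsequence of near-maximizers would give $w\ne0$ with $\mathbb P(\operatorname{supp}p=A,\ w\cdot p_A=0)>0$, contrary to diffuseness. Choose $\delta$ with $\sum_A\phi_A(\delta)\le\kappa$.

If $A$ contains $i$ or $j$, then $\|u_A\|_\infty\ge\min(|u_i|,|u_j|)$. So the left side of (8) is at least

$$\mathbb P(p_i>0\text{ or }p_j>0)-\kappa-\nu\ \ge\ \mathbb P(p_j>0)+\rho-\kappa-\nu\ \ge\ \theta_j+\kappa.$$

The last step uses $\theta_j\le\mathbb P(p_j>0)+\nu$. Exchanging $i$ and $j$ completes the proof. ∎

Together with $\theta_i>0$, (8) shows that $\bar p$ has full rank. Hence $\sigma>0$. The next lemma replaces the contraction property, and it holds for coefficients of either sign.

**Lemma 4.** *Suppose that*

$$\delta\big((1+\kappa)^m-1\big)\ge(K+1)B.\tag{9}$$

*Then $M(u\cdot\bar p)\ge\sum_i|u_i|\lambda_i+\kappa^ms(u)$ for every $u\in\mathbb R^K$.*

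*Proof.* Let $j$ maximize $|u_j|$. Put $\vartheta_i=\max(\theta_i,\theta_j)$ and $b=\max_{i\ne j}|u_i|\vartheta_i^m$. Let $E$ be the event that $\bar p_j(X_l)\ne0$ for all $l\le m$. It has probability $\theta_j^m$.

We have $|u\cdot\bar p|\ge|u_j||\bar p_j|-Bs(u)$, and $\min_l|\bar p_j(X_l)|$ vanishes off $E$. Therefore

$$\mathbb E\big[\min_l|u\cdot\bar p(X_l)|;\,E\big]\ge|u_j|\lambda_j-Bs(u)\theta_j^m\ge|u_j|\lambda_j-Bb.$$

Let $i$ attain $b$. By (8), the minimum is at least $\delta|u_i|$ with probability at least $(\vartheta_i+\kappa)^m\ge\vartheta_i^m(1+\kappa)^m$. Removing $E$ costs at most $\vartheta_i^m$ in probability. Thus

$$\mathbb E\big[\min_l|u\cdot\bar p(X_l)|;\,E^c\big]\ge\delta b\big((1+\kappa)^m-1\big)\ge(K+1)Bb.$$

Finally, $\lambda_k\le B\theta_k^m$, so $\sum_{k\ne j}|u_k|\lambda_k\le(K-1)Bb$. Combining the three bounds leaves a surplus of $Bb\ge\kappa^ms(u)$. ∎

Sum Lemma 4 over the columns of $U$ and use $\sum_j|U_{ij}|\ge1$. This gives $G(U)\ge\kappa^mS$. By (6),

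$$S\le\frac{29B\sqrt{mK}}{\sigma^2\kappa^m}\,\varepsilon,\qquad\eta\le\frac{22\,\varepsilon}{\sigma}.\tag{10}$$

Now (7) proves (c), where $m_0$ is the least $m\ge2$ satisfying (9). ∎

### A.5 Part (d)

Put $h_j=m^{-1/\alpha_j}$ and $\beta=\min_k\min\{\alpha_k,(1-\alpha_k)/2\}$. Constants below do not depend on $m$ or $u$.

**Lemma 5.** *For $t\in(0,1]$, we have $ct^{\alpha_j}\le\mathbb P(p_j\le t)\le Ct^{\alpha_j}$. Also $\lambda_j\le Ch_j$. For $t>0$ and $i\ne j$ with $u_iu_j\ne0$,*

$$\mathbb P(|u\cdot p|\le t)\le C\,(t/|u_j|)^{\alpha_j}(t/|u_i|)^\beta.\tag{11}$$

*Proof.* Since all $\alpha_k<1$, the Dirichlet density is at least a constant times $z_j^{\alpha_j-1}$. Take a ball in $\Delta$ of fixed radius, centered anywhere on the facet $\{z_j=0\}$. Its part with $z_j\le t$ has Dirichlet mass at least $ct^{\alpha_j}$, uniformly in the center. This gives the lower bound, and hence $\lambda_j\le\int_0^1e^{-cmt^{\alpha_j}}dt\le Ch_j$.

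For the upper bounds, write a Dirichlet vector as $\Gamma/\|\Gamma\|_1$ with independent $\Gamma_k\sim\mathrm{Gamma}(\alpha_k)$. This vector is independent of $\|\Gamma\|_1$. Restricting to $\|\Gamma\|_1\le1$ and using the bounded density gives

$$\mathbb P(|u\cdot p|\le t)\le C\,\mathbb P(|u\cdot\Gamma|\le t).$$

The choice $u=e_j$ gives the marginal upper bound.

Esseen's (1966) inequality states that $\mathbb P(|Z|\le t)\le Ct\int_0^{1/t}|\varphi(\xi)|\,d\xi$ for any real random variable $Z$ with characteristic function $\varphi$. For $Z=u\cdot\Gamma$,

$$|\varphi(\xi)|=\prod_k(1+u_k^2\xi^2)^{-\alpha_k/2}\le|u_j\xi|^{-\alpha_j}|u_i\xi|^{-\beta}.$$

Since $\alpha_j+\beta<1$, integration gives (11). ∎

We also use the following consequence of the union bound:

$$\mathbb P(|u\cdot p|\le t)\le\frac1{2m}\quad\Longrightarrow\quad M(u\cdot p)\ge\frac t2.\tag{12}$$

**Lemma 6.** *For all sufficiently large $m$, every $u\in\mathcal C$ with $s(u)>0$ satisfies $\Psi(u)>0$.*

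*Proof.* Choose $j$ to maximize $|u_j|h_j$, and rescale so that $|u_j|=1$. Put $h=h_j$ and $w=\max_{i\ne j}|u_i|>0$. By Lemma 5, $u\cdot\lambda\le C_1h$.

By (11), there is a constant $L$ such that $w\ge Lh$ implies $\mathbb P(|u\cdot p|\le3C_1h)\le1/(2m)$. In that case (12) gives $\Psi(u)>0$.

Now suppose that $w<Lh$. For large $m$ we have $u_j=1$, since otherwise $\mathbb E[u\cdot p]\le w-\mathbb Ep_j<0$. Write $u=e_j+wv$, where $v_j=0$ and $\|v\|_\infty=1$. Let $Z=\min_lp_j(X_l)$, and let $z^*$ minimize $u\cdot z$ among $p(X_1),\dots,p(X_m)$. Then $Z\le z_j^*\le Z+2w$, and so

$$\Psi(u)\ge w\Big(\mathbb E[v\cdot z^*]-\sum_i\lambda_i\Big).\tag{13}$$

Since $\sum_i\lambda_i\to0$, it suffices to bound $\mathbb E[v\cdot z^*]$ below by a positive constant.

*Negative part.* Let $\mathcal Z$ be the support of the law of $p$, and let $\mathcal Z_j=\mathcal Z\cap\{z_j=0\}$. Since $u\in\mathcal C$, we have $v\cdot z\ge0$ on $\mathcal Z_j$. By compactness,

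$$\omega(t)=\sup\{\operatorname{dist}_{\ell_1}(z,\mathcal Z_j):z\in\mathcal Z,\ z_j\le t\}$$

tends to $0$ with $t$. Thus $v\cdot z^*\ge-\omega(Z+2Lh)$. The right side does not depend on $u$. Its expectation tends to zero, because $Z\to0$ in probability and $\omega\le2$.

*Positive part.* Inside the open set of Definition 3, fix a compact piece $F$ of the facet with nonempty relative interior. Then $F\subset\mathcal Z_j$, and $F$ spans $\{z_j=0\}$. Hence

$$\max_{z\in F}v\cdot z=\max_{z\in F}|v\cdot z|\ge2c_1,$$

where $c_1>0$ does not depend on $v$. Decrease $c_1$ so that the $c_1$-neighborhood of $F$ in the $\ell_1$ norm lies in the open set. The ball estimate in the proof of Lemma 5, applied at a maximizer, gives

$$\mathbb P(p_j\le h,\ v\cdot p\ge c_1)\ge c/m.$$

Consider the event that one of the $m$ posteriors lies in this set and all the others have $p_j>(1+2L)h$. For large $m$, its probability is at least $c(1-C/m)^{m-1}\ge c_2>0$. On this event $z^*$ is that one posterior, because $z^*_j\le Z+2w<(1+2L)h$.

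Therefore $\mathbb E[v\cdot z^*]\ge c_1c_2-o(1)$, uniformly in $u$, and (13) completes the proof. ∎

Lemma 6 and Theorem 1 give the first assertion of (d).

For the rate, let $h=m^{-1/\alpha}$. The choice of $m$ gives

$$h\asymp\Lambda\varepsilon\asymp\varepsilon^{2/(2+\alpha)},\qquad\gamma h\asymp\varepsilon^2.$$

By Lemma 5, $G(U)\ge-D_m(p)\ge-Ch$. So (6) gives $\eta=O(\varepsilon)$ and $D_m(U^\top p)\le C_2h$.

Let $u$ be a column of $U$ with $s(u)>0$, and put $t=3C_2h$. Since $M(u\cdot p)<t/2$, (12) and (11) imply

$$\frac{h^\alpha}2=\frac1{2m}<\mathbb P(|u\cdot p|\le t)\le C\Big(\frac t{\|u\|_\infty}\Big)^\alpha\Big(\frac t{s(u)}\Big)^\beta.$$

By (5), $\|u\|_\infty\ge1/\|T^{-1}\|_\infty$. Therefore $s(u)\le Ch$, and (7) gives the rate. ∎

## B Proofs of the Propositions

### B.1 Proposition 1

Let $q$ be scattered, and take a witnessing sample $x_1,\dots,x_n$. By conic duality, every $u$ with $u\cdot q(x_l)\ge0$ for all $l$ satisfies $\mathbf 1\cdot u\ge\|u\|_2$.

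Fix $j$, and let $v$ be orthogonal to all $q(x_l)$ with $q_j(x_l)=0$. For small $t>0$, both vectors $e_j\pm tv$ are then such a $u$. Adding the two inequalities gives

$$2\ge\|e_j+tv\|_2+\|e_j-tv\|_2,$$

which forces $v$ to be parallel to $e_j$. Hence these $q(x_l)$ span $\{z_j=0\}$. In particular, for each $i\ne j$, some sample point has $q_i>0=q_j$. Such samples have positive probability, so $q$ has pairwise anchors.

Now let $q=U^\top p$ with $p$ diffuse. Almost surely, $q_j(x_l)=0$ forces $p_i(x_l)=0$ for every $i$ with $U_{ij}\ne0$. The corresponding $p(x_l)$ span $K-1$ dimensions, so column $j$ has only one nonzero entry. Since $U\mathbf 1=\mathbf 1$, the matrix $U$ is a permutation. ∎

### B.2 Proposition 2

If $U\mathbf 1=\mathbf 1$ and $U$ is close to $I$, then $V=U^{-1}T$ is row stochastic and diagonally dominant.

*Item 1.* Suppose that $\mathbb P(p_i>0,p_j=0)=0$. For small $t>0$, put $q_i=(1-t)p_i$ and $q_j=p_j+tp_i$, and leave the other coordinates unchanged. Then $q=U^\top p$ with $U\ne I$ close to $I$. The map preserves each support that occurs and is invertible on its coordinates, so it preserves diffuseness.

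*Item 2.* Let the true label be a function of $X$, and let class 1 have the smallest probability $\rho$. Split that class into two halves of equal mass. Give one half the noisy posterior $T_1$, the first row of $T$, and give the other a nearby vector $T_1'$. Either half can be regarded as the outliers.

*Item 3.* Let $\Pi$ be the cyclic shift, and let $U=\exp(t(\Pi-\Pi^\top))$ with small $t>0$. Then $U$ is orthogonal and fixes $\mathbf 1$. Its diagonal entries are $1-t^2+O(t^3)$, so all its entries are below one. Consequently, both $U$ and $U^\top$ send each facet center $(\mathbf 1-e_j)/(K-1)$ into the interior of $\Delta$.

Give $p$ a density proportional to $\prod_k\big(z_k(U^\top z)_k\big)^{\alpha-1}$ on $\{z\in\Delta:U^\top z\in\Delta\}$. Relative to the Dirichlet law, this density is bounded because $\alpha\ge1$. It is bounded away from zero near each facet center. By symmetry, $q=U^\top p$ is also of Dirichlet type.

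*Item 4.* If two sample laws have Kullback–Leibler divergence at most $A$, every test errs with probability at least $e^{-A}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). It therefore suffices to find two suitably separated matrices with divergence $O(1/N)$ per observation.

For (b) and (c), take deterministic true labels and perturb one row of $T$ by order $N^{-1/2}$. Since $T$ is strictly positive, the divergence is $O(1/N)$.

For (d), let $X\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, $p(x)=x$ and $h=N^{-1/(2+\alpha)}\le1/4$. Put $y=\max(x_1,h+x_1/2)$. For $k\ge2$, define

$$q_1=\frac{y-h}{1-h},\qquad q_k=\frac{(1-q_1)x_k}{1-x_1},\qquad V_1=T_1,\qquad V_k=hT_1+(1-h)T_k.$$

The map $x_1\mapsto q_1$ is an increasing piecewise linear bijection of $[0,1]$ with slopes in $[1/2,4/3]$. The beta variable $x_1$ is independent of $(x_k/(1-x_1))_{k\ge2}$. So the density of $q$ relative to the Dirichlet law lies between positive constants that do not depend on $h$.

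Finally, $V^\top q=T^\top p'$, where $p_1'=y$ and $p_k'=(1-y)x_k/(1-x_1)$. We have $\|p'-p\|_1\le2h$, and $p'=p$ unless $x_1<2h$. That event has probability $O(h^\alpha)$. The divergence per observation is thus $O(h^{2+\alpha})=O(1/N)$, while $V$ is at distance at least $ch$ from every row permutation of $T$. ∎
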